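# Regularity of Solution Branches of Equality-Constrained Problems under Second-Order Sufficiency, without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuous branch of stationary points of a parametric equality-constrained problem with $C^2$ data. The branch is assumed to exist for all parameters near a given one, with multipliers whose limits at that parameter satisfy the second-order sufficient condition. No constraint qualification is imposed, and the rank of the constraint Jacobian may change arbitrarily. We prove that if the multipliers are bounded, then the solution is Lipschitz continuous. If they are of class $C^k$, $k\ge0$, and the data are smooth enough, then the solution is of class $C^{k+1}$ and the optimal value is of class $C^{2k+2}$. These orders are sharp. The derivative of the solution is given by the modified optimality system of Izmailov and Solodov, although the matrix of that system is discontinuous where the rank changes. For continuous multipliers, their rank test yields this derivative uniformly in the parameter if its exponent is at most $1/2$, and can fail to do so for every larger exponent. Under strict complementarity, the regularity results extend to inequality and complementarity constraints.

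**Key words.** parametric optimization, degenerate constraints, second-order sufficiency, singular-value decomposition, Lipschitz stability, sensitivity

**AMS subject classifications.** 90C31, 90C30, 90C33, 65K05

## 1. Introduction

The object of this paper is the family of problems

$$
\text{minimize } f(p,x)\quad\text{subject to } F(p,x)=0, \tag{1.1}
$$

where $x\in\mathbf R^n$ is the variable, $p\in\mathbf R^d$ is a parameter, and $F$ takes values in $\mathbf R^l$. The data are always at least twice continuously differentiable in $z=(p,x)$. Subscripts $x$ and $p$ denote partial derivatives. With $L(z,\lambda)=f(z)+\langle\lambda,F(z)\rangle$, the Lagrange system of (1.1) is

$$
\Phi(z,\lambda)=\bigl(L_x(z,\lambda),\,F(z)\bigr)=0. \tag{1.2}
$$

A solution $(\bar z,\bar\lambda)$ of (1.2), $\bar z=(\bar p,\bar x)$, satisfies the second-order sufficient condition (SOSC) if

$$
\langle L_{xx}(\bar z,\bar\lambda)\xi,\xi\rangle>0\quad\forall\,\xi\in\ker F_x(\bar z)\setminus\{0\}. \tag{1.3}
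$$

If the linear independence constraint qualification (LICQ) also holds, then the Jacobian of (1.2) with respect to $(x,\lambda)$ is nonsingular. This has two classical consequences: the Newton method converges fast, and the solution depends smoothly on $p$ [5].

Izmailov and Solodov [13] recovered the first consequence without any constraint qualification (CQ). They modified (1.2) so that its Jacobian becomes

$$
\begin{pmatrix}L_{xx}&F_x^{\mathrm T}\\ F_x&\Pi\end{pmatrix}, \tag{1.4}
$$

where $\Pi$ is the orthogonal projector onto $\ker F_x^{\mathrm T}$. This matrix is nonsingular under SOSC alone.

We ask what remains of the second consequence. *If a solution satisfying SOSC persists as $p$ varies, must it be smooth, and does (1.4) give its derivative?* There are reasons to expect a negative answer. Where the rank of $F_x$ changes, the projector $\Pi$ jumps, and the inverse of (1.4) is not locally bounded. The known stability estimates without CQs [11, 12] have a fixed base point, and the error bound behind them deteriorates as the smallest positive singular value of $F_x$ tends to zero. For inequality constraints, Robinson [19] showed that even a strongly convex quadratic program with bounded multipliers can have a non-Lipschitz solution.

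For equality constraints, the answer is nevertheless positive, and the solution has one derivative more than the multiplier. Suppose that $(x(p),\lambda(p))$ solves (1.2) for all $p$ near $\bar p$, that $x(\cdot)$ is continuous, and that the limits of $\lambda(\cdot)$ at $\bar p$ satisfy SOSC. Set $v(p)=f(p,x(p))$. We establish the following implications near $\bar p$.

| Multiplier $\lambda$ | Solution $x$ | Value $v$ |
|---|---|---|
| bounded | Lipschitz | $C^{1,1}$ |
| continuous | $C^1$ | $C^2$ |
| $C^k$ | $C^{k+1}$, for $C^{k+2}$ data | $C^{2k+2}$, for $C^{2k+2}$ data |

These are regularity theorems: the existence of the branch is a hypothesis. Without a CQ, a perturbed problem may be infeasible, and arbitrary right-hand side perturbations admit such a branch only under LICQ. The results are therefore meant for structured families whose solutions pass through changes of rank. Least-squares problems whose minimizers stay bounded are one instance.

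The idea of the proofs is simple. For a displacement of size $s$, feasibility controls the solution along singular directions with singular values much larger than $s$. Stationarity controls it along those with singular values much smaller than $s$. Neither controls the intermediate ones. However, there are at most $l$ singular values, so the loss occurs at a bounded number of scales, wherever those scales lie.

Section 2 contains the regularity theorems, examples showing their sharpness, and a procedure for computing the derivative. Inequality constraints are added in section 3. Section 4 treats mathematical programs with complementarity constraints (MPCC) and least-squares problems. Related work is discussed in section 5.

## 2. Equality-constrained problems

### 2.1. Estimates independent of the rank

We first fix the setting.

**Definition 2.1.** A *branch at $\bar p$* is a mapping $p\mapsto(x(p),\lambda(p))$, defined on a neighborhood of $\bar p$, such that $\Phi(p,x(p),\lambda(p))=0$, $x(\cdot)$ is continuous, and $\lambda(\cdot)$ is bounded. Its *limit multipliers* are the limits of $\lambda(p^i)$ along sequences $p^i\to\bar p$, the constant sequence included. The branch *satisfies SOSC* if (1.3) holds at $\bar z=(\bar p,x(\bar p))$ with every limit multiplier.

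We write $z(p)=(p,x(p))$. The limit multipliers form a nonempty compact set $Y^*$. If $\lambda(\cdot)$ is continuous at $\bar p$, then $Y^*=\{\lambda(\bar p)\}$, and the assumption is SOSC with a single multiplier, as in [13].

Vector norms are Euclidean, matrix norms are the induced ones, and $E$ is the identity. Constants denoted by $C$ or implicit in $O(\cdot)$ are uniform in $p$ near $\bar p$. In particular, they do not depend on the positive singular values of $F_x$ being bounded away from zero.

Let $A$ be an $l\times n$ matrix, and let $\tau\ge0$. Denote by $P_\tau$ and $\Pi_\tau$ the spectral projectors of $A^{\mathrm T}A$ and $AA^{\mathrm T}$, respectively, for the interval $[0,\tau^2]$. Let $\tau_+$ be the smallest singular value of $A$ exceeding $\tau$, with $\tau_+=+\infty$ if there is none. Finally, let $A_\tau^\dagger=(E-P_\tau)A^\dagger$ be the truncated pseudoinverse. The singular-value decomposition gives

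$$
AP_\tau=\Pi_\tau A,\quad \|AP_\tau\|\le\tau,\quad A_\tau^\dagger A=E-P_\tau,\quad A_\tau^\dagger\Pi_\tau=0,\quad\|A_\tau^\dagger\|=1/\tau_+. \tag{2.1}
$$

**Lemma 2.2.** *Let (1.3) hold for all $\bar\lambda$ in a nonempty compact set $Y^*$.*

*Then there exist a closed ball $Z$ centered at $\bar z$, a bounded neighborhood $W$ of $Y^*$, and $\gamma,c,\tau_0>0$ with the following property. Let $A\in F_x(Z)$, and let $H$ belong to the closed convex hull $\mathcal H$ of $L_{xx}(Z\times W)$. Then, for all $\xi\in\mathbf R^n$ and $\tau\in[0,\tau_0]$,*

$$
\langle H\xi,\xi\rangle+c\|A\xi\|^2\ge2\gamma\|\xi\|^2, \tag{2.2}
$$

$$
\|\xi\|\le C\bigl(\|P_\tau H\xi\|+\|(E-P_\tau)\xi\|\bigr). \tag{2.3}
$$

*Proof.* It suffices to prove (2.2) for $H\in L_{xx}(Z\times W)$. Suppose that for each $i=1,2,\dots$ it fails at a unit vector, with $c=i$, $\gamma=1/i$, and neighborhoods of radius $1/i$. Passing to a subsequence, we obtain $\bar\lambda\in Y^*$ and a unit vector $\xi\in\ker F_x(\bar z)$ that violate (1.3).

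Set $\tau_0=\sqrt{\gamma/c}$. By (2.1) and (2.2), $\langle H\zeta,\zeta\rangle\ge\gamma\|\zeta\|^2$ for $\zeta\in\operatorname{im}P_\tau$. Hence,

$$
\gamma\|P_\tau\xi\|\le\|P_\tau HP_\tau\xi\|\le\|P_\tau H\xi\|+\|H\|\,\|(E-P_\tau)\xi\|,
$$

which gives (2.3). □

For a branch satisfying SOSC, we have $z(p)\in Z$ and $\lambda(p)\in W$ for all $p$ near $\bar p$. By (2.2), $x(p)$ is then a strict local solution of (1.1).

The Lipschitzian error bound used in [13] is not uniform in $p$. The next estimate is weaker, but uniform.

**Lemma 2.3.** *In the setting of Lemma 2.2, let $(p,x),(p,\tilde x)\in Z$, let $\lambda,\tilde\lambda\in W$, and let $\Phi(p,x,\lambda)=0$.*

*If $\delta=\|\tilde x-x\|+\|\tilde\lambda-\lambda\|$ is smaller than a fixed positive constant, then*

$$
\|\tilde x-x\|^2\le C\delta\,\|\Phi(p,\tilde x,\tilde\lambda)\|. \tag{2.4}
$$

*Proof.* Set $\xi=\tilde x-x$, $\eta=\tilde\lambda-\lambda$, $A=F_x(p,x)$, and $R=\|\Phi(p,\tilde x,\tilde\lambda)\|$. By the integral mean-value theorem, $L_x(p,\tilde x,\tilde\lambda)=H\xi+A^{\mathrm T}\eta$ for some $H\in\mathcal H$. Also, $\|A\xi\|\le R+C\|\xi\|^2$. By (2.2),

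$$
2\gamma\|\xi\|^2\le R\|\xi\|+(\|\eta\|+c\|A\xi\|)\|A\xi\|\le C\delta\,(R+\|\xi\|^2).
$$

For small $\delta$, this implies (2.4). □

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)\ge1$. Then $\omega(s)/s$ is nonincreasing, and $\omega(s)\ge s$ on $[0,1]$. A $C^k$ mapping is of class $C^{k,\omega}$ if its $k$th derivative has modulus of continuity $O(\omega)$. For $\omega(s)=s^\alpha$, we write $C^{k,\alpha}$. Finitely many continuous mappings on a compact ball always have a common modulus.

We shall use the following standard converse of Taylor's theorem (cf. [4]).

**Lemma 2.4.** *Let $\kappa\ge1$ and $\rho>0$. Suppose that for each $p$ near $\bar p$ there is a polynomial $T_p$ of degree at most $\kappa$ such that $\|u(p+q)-T_p(q)\|\le C\|q\|^\kappa\omega(\|q\|)$ for $\|q\|\le\rho$.*

*Then $u\in C^{\kappa,\omega}$ near $\bar p$.*

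*Proof.* Let $s=\|p'-p\|\le\rho/2$. The polynomial $T_{p'}(q)-T_p(p'-p+q)$ is $O(s^\kappa\omega(s))$ on $\|q\|\le s$. By scaling and the equivalence of norms on polynomials, its $j$th derivative at zero is $O(s^{\kappa-j}\omega(s))$. With $u_j(p)=T_p^{(j)}(0)$, this reads

$$
u_j(p')=T_p^{(j)}(p'-p)+O(s^{\kappa-j}\omega(s)).
$$

Thus $u_j'=u_{j+1}$ for $j<\kappa$, and $u_\kappa\in C^{0,\omega}$. It remains to note that $u_0=u$. □

### 2.2. Bounded multipliers

In the first main result, $\lambda(\cdot)$ need not be continuous, or even measurable.

**Theorem 2.5.** *Let $f,F\in C^2$, and let $(x(\cdot),\lambda(\cdot))$ be a branch at $\bar p$ satisfying SOSC.*

*Then, near $\bar p$, the mapping $x(\cdot)$ is Lipschitz continuous and $v\in C^{1,1}$.*

*Proof.* Choose $\rho>0$ such that $z(p)\in Z$ and $\lambda(p)\in W$ whenever $\|p-\bar p\|\le2\rho$. Fix $p$ with $\|p-\bar p\|\le\rho$, and set $A=F_x(z(p))$ and $B=F_p(z(p))$. For $\|q\|\le\rho$, let

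$$
\xi=x(p+q)-x(p),\qquad\eta=\lambda(p+q)-\lambda(p),\qquad h=h(q)=\|q\|+\|\xi\|.
$$

The mapping $L_x(\cdot,\lambda(p+q))$ vanishes at $z(p+q)$ and equals $A^{\mathrm T}\eta$ at $z(p)$. The mapping $F$ vanishes at both points. Hence, for some $H\in\mathcal H$ depending on $q$,

$$
\|H\xi+A^{\mathrm T}\eta\|\le C\|q\|,\qquad\|A\xi+Bq\|\le Ch^2.
$$

Since $\eta$ is bounded, (2.1) gives

$$
\|P_\tau H\xi\|\le C(\|q\|+\tau),\qquad\|(E-P_\tau)\xi+A_\tau^\dagger Bq\|\le Ch^2/\tau_+.
$$

Define $\beta(\tau)=1+\|A_\tau^\dagger B\|$. By the last two estimates and (2.3), there is $N\ge1$, independent of $p$, such that for all $\tau\in[0,\tau_0]$,

$$
h\le N\bigl(\beta(\tau)\|q\|+\tau+h^2/\tau_+\bigr), \tag{2.5}
$$

$$
\|q\|+\|A_\tau^\dagger Bq\|\le h+Nh^2/\tau_+. \tag{2.6}
$$

The main point is to bound $\beta(0)$ uniformly in $p$. Set $\Gamma=9N^2$ and $\tau^*=\min\{\tau_0,\rho/(3N)\}$. Take any $\tau'\ge0$ such that $\sigma=\tau'_+\le\Gamma^{-l}\tau^*$. We claim that there is $\tau\ge\sigma$ with

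$$
\beta(\tau')\le3N(1+3N^2\Gamma^l)\,\beta(\tau). \tag{2.7}
$$

Fewer than $l$ singular values exceed $\sigma$. Therefore one of the $l$ intervals $(\Gamma^j\sigma,\Gamma^{j+1}\sigma]$, $j=0,\dots,l-1$, contains none. Let $\tau$ be its left endpoint. Then

$$
\sigma\le\tau\le\Gamma^l\sigma\le\tau^*,\qquad\tau_+\ge\Gamma\tau.
$$

Take a unit vector $e\in\mathbf R^d$. The function $s\mapsto h(se)$ is continuous, vanishes at zero, and is at least $\rho\ge3N\tau$ at $s=\rho$. Choose $s\in(0,\rho]$ with $h=h(se)=3N\tau$.

For this choice, $N\tau=h/3$ and $Nh^2/\tau_+\le h/3$. Thus (2.5) gives $h\le3N\beta(\tau)s$. Applying (2.6) with the threshold $\tau'$, we obtain

$$
s\bigl(1+\|A_{\tau'}^\dagger Be\|\bigr)\le h\,(1+3N^2\tau/\sigma)\le3N(1+3N^2\Gamma^l)\,\beta(\tau)\,s.
$$

Dividing by $s$ and maximizing over $e$ proves (2.7).

Now apply (2.7) repeatedly, starting from $\tau'=0$. Each application reduces the number of singular values above the threshold. After at most $l$ applications, we reach a threshold $\tau$ with $\tau_+>\Gamma^{-l}\tau^*$. For it, $\beta(\tau)\le1+\Gamma^l\|B\|/\tau^*$. Consequently,

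$$
\|F_x(z(p))^\dagger F_p(z(p))\|\le C\quad\text{whenever }\|p-\bar p\|\le\rho. \tag{2.8}
$$

Next, take $\tau=0$ in (2.5), and let $q\to0$ with $p$ fixed. Since $h\to0$, the quadratic term is $o(h)$. Hence,

$$
\limsup_{q\to0}\frac{\|x(p+q)-x(p)\|}{\|q\|}\le N\beta(0)\le C.
$$

This holds at every point of a ball, with the same constant. Since $x(\cdot)$ is continuous, the mean-value inequality for Dini derivatives shows that it is Lipschitz continuous on that ball.

Finally, feasibility and stationarity give

$$
v(p+q)=L(z(p+q),\lambda(p))=v(p)+\langle L_p(z(p),\lambda(p)),q\rangle+O(\|q\|^2).
$$

By Lemma 2.4, $v\in C^{1,1}$. □

The Lipschitz constant obtained depends only on $l$, $\gamma$, $c$, $\rho$, and bounds for the multipliers and the first two derivatives of the data. The theorem also has a consequence in which SOSC at one point is the only assumption.

**Corollary 2.6.** *Let $(\bar p,\bar x,\bar\lambda)$ satisfy (1.2) and (1.3). For a small enough closed ball $\mathcal U$ centered at this point, let $\mathcal D$ be the set of those $p$ for which (1.2) has a solution $(p,x,\lambda)\in\mathcal U$.*

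*Then $x=x(p)$ is uniquely determined by $p\in\mathcal D$, and $x(\cdot)$ is locally Lipschitz continuous on the interior of $\mathcal D$.*

*Proof.* Use Lemmas 2.2 and 2.3 with $Y^*=\{\bar\lambda\}$. Any two solutions $(p,x,\lambda)$ and $(p',x',\lambda')$ in $\mathcal U$ satisfy

$$
\|x'-x\|^2\le C\|\Phi(p,x',\lambda')\|\le C\|p'-p\|.
$$

This gives uniqueness and continuity. Any selection of solutions in $\mathcal U$ is therefore a branch at each interior point of $\mathcal D$. It satisfies SOSC by (2.2), and Theorem 2.5 applies. □

### 2.3. Continuous and smooth multipliers

To gain a derivative, we shall approximate $x(\cdot)$ by one polynomial on each range of scales between consecutive singular values. The degree of these polynomials will be one more than is needed. The next lemma combines them into a single polynomial of the right degree.

**Lemma 2.7.** *Let $\varphi:(0,\rho]\to(0,\infty)$ be such that $\varphi(s)/s^\kappa$ is nondecreasing and $\varphi(s)/s^{\kappa+1}$ is nonincreasing. Let $\rho=s_0\ge s_1\ge\dots\ge s_J>s_{J+1}=0$. Let $Q_0,\dots,Q_J$ be polynomials on $\mathbf R^d$ of degree at most $\kappa+1$, with $\deg Q_0\le\kappa$. Suppose that*

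$$
\|u(q)-Q_j(q)\|\le\varphi(s)\quad\text{whenever }\|q\|\le s,\ \ s\in[s_{j+1},s_j],\ \ s>0.
$$

*Then there is a polynomial $T$ of degree at most $\kappa$ such that $\|u(q)-T(q)\|\le(1+CJ)\varphi(\|q\|)$ for $0<\|q\|\le\rho$. Here $C$ depends only on $\kappa$ and the dimensions.*

*Proof.* For $i=1,\dots,J$, the polynomial $D_i=Q_i-Q_{i-1}$ is bounded by $2\varphi(s_i)$ on $\|q\|\le s_i$. Hence its homogeneous part of degree $a$ satisfies

$$
\|D_i^{[a]}(q)\|\le C\varphi(s_i)(\|q\|/s_i)^a\quad\forall\,q.
$$

Let $T$ be $Q_J$ with the terms of degree $\kappa+1$ removed. If $s=\|q\|\in[s_{j+1},s_j]$, write

$$
u-T=(u-Q_j)+\sum_{i=1}^{j}D_i^{[\kappa+1]}-\sum_{i=j+1}^{J}\sum_{a=0}^{\kappa}D_i^{[a]}.
$$

In the first sum $s\le s_i$, so $\varphi(s_i)(s/s_i)^{\kappa+1}\le\varphi(s)$. In the second sum $s\ge s_i$, so $\varphi(s_i)(s/s_i)^a\le\varphi(s_i)(s/s_i)^\kappa\le\varphi(s)$. The assertion follows. □

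**Theorem 2.8.** *Let $k\ge0$ be an integer, let $\omega$ be a modulus, and let $(x(\cdot),\lambda(\cdot))$ be a branch at $\bar p$ satisfying SOSC, with $\lambda\in C^{k,\omega}$.*

*Then the following assertions hold near $\bar p$:*

(a) *if $f,F\in C^{k+2,\omega}$, then $x\in C^{k+1,\omega}$;*

(b) *if $f,F\in C^{2k+2,\omega}$, then $v\in C^{2k+2,\omega}$.*

*The same holds with $\omega$ omitted from all hypotheses and conclusions.*

*Proof.* The last assertion follows by choosing a common modulus. We prove (a), for all moduli, by induction on $k$.

We may assume that $x\in C^{k,1}$ near $\bar p$. For $k=0$, this is Theorem 2.5. For $k\ge1$, it is assertion (a) for $k-1$ and the modulus $\omega(s)=s$.

Take $\rho\in(0,1]$ small, and decrease $\tau_0$ so that $\tau_0\le\rho$. Fix $p$ with $\|p-\bar p\|\le\rho$. Let $S$ and $\Lambda$ be the Taylor polynomials of degree $k$ of $x(\cdot)$ and $\lambda(\cdot)$ at $p$, and set $\eta(q)=\lambda(p+q)-\Lambda(q)$. For $\|q\|\le s\le\rho$,

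$$
\|x(p+q)-S(q)\|\le C_0s^{k+1},\qquad\|\eta(q)\|\le Cs^k\omega(s). \tag{2.9}
$$

*Step 1: a best approximation.* For $\varepsilon\in(0,1]$, define

$$
\varphi(s)=s^{k+1}(\omega(s)+\varepsilon).
$$

Consider the pairs $(K,T)$, where $0\le K\le C_0/\varepsilon$ and $T$ is a polynomial of degree at most $k+1$, such that

$$
\|x(p+q)-T(q)\|\le K\varphi(\|q\|)\quad\text{for }\|q\|\le\rho. \tag{2.10}
$$

One such pair is $(C_0/\varepsilon,S)$. For any such pair, (2.9) and (2.10) show that $T-S$ is homogeneous of degree $k+1$. Letting $q\to0$ along rays, we get $\|T(q)-S(q)\|\le2C_0\|q\|^{k+1}$. Hence the pairs form a compact set. Choose one with the least $K$, and set $w(q)=x(p+q)-T(q)$.

The coefficients of $T$ are bounded independently of $p$ and $\varepsilon$, and

$$
\|w(q)\|\le3C_0\|q\|^{k+1}. \tag{2.11}
$$

In particular, $(p+q,T(q))\in Z$ if $\rho$ was chosen small enough. We shall bound $K$ independently of $p$ and $\varepsilon$. All constants below are independent of $\varepsilon$.

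*Step 2: equations for the remainder.* Set $A=F_x(z(p))$ and $H=L_{xx}(z(p),\lambda(p))$, and let $\|q\|\le s\le\rho$. Expanding (1.2) at the parameter $p+q$, we obtain

$$
0=L_x(p+q,T(q),\Lambda(q))+Hw+A^{\mathrm T}\eta+O\bigl(\omega(s)\|w\|+s\|\eta\|\bigr),
$$

$$
0=F(p+q,T(q))+Aw+O(s\|w\|).
$$

As functions of $q$, the leading terms are of classes $C^{k+1,\omega}$ and $C^{k+2,\omega}$, with uniform bounds. Denote their Taylor polynomials at zero, of degrees $k+1$ and $k+2$, by $-a(q)$ and $-b(q)$. Using (2.9) and (2.11) in the first equation, and (2.10) in the second, we find

$$
\|Hw+A^{\mathrm T}\eta-a\|\le C\varphi(s),\qquad\|Aw-b\|\le C(1+K)\,s\,\varphi(s). \tag{2.12}
$$

Let $\tau\in[0,\tau_0]$. By (2.3), the matrix $P_\tau H+E-P_\tau$ is nonsingular. Hence the equations

$$
P_\tau HR_\tau(q)=P_\tau a(q),\qquad(E-P_\tau)R_\tau(q)=A_\tau^\dagger b(q)
$$

define a polynomial $R_\tau$ of degree at most $k+2$. Apply $P_\tau$ to the first expression in (2.12) and $A_\tau^\dagger$ to the second, and note that $\|\eta\|\le C\varphi(s)/s$. By (2.1) and (2.3),

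$$
\|w(q)-R_\tau(q)\|\le C\Bigl(1+\frac\tau s+(1+K)\frac s{\tau_+}\Bigr)\varphi(s)\quad\text{for }\|q\|\le s\le\rho. \tag{2.13}
$$

*Step 3: a uniform bound for $K$.* Let $\tau_1>\dots>\tau_{J-1}$ be the distinct singular values of $A$ in $(0,\tau_0)$, and set $\tau_J=0$. Then $J\le l+1$, and $(\tau_j)_+\ge\tau_{j-1}$ for $j=1,\dots,J$. For $\vartheta\in(0,1]$, define

$$
s_0=\rho,\qquad s_j=\vartheta\tau_{j-1}\quad(1\le j\le J+1),
$$

$$
Q_0=S,\qquad Q_j=T+R_{\tau_j}\quad(1\le j\le J).
$$

If $j\ge1$ and $0<s\in[s_{j+1},s_j]$, then $\tau_j/s\le1/\vartheta$ and $s/(\tau_j)_+\le\vartheta$. Thus (2.13) yields

$$
\|x(p+q)-Q_j(q)\|\le C(1/\vartheta+\vartheta K)\,\varphi(s)\quad\text{for }\|q\|\le s.
$$

The same estimate holds for $j=0$ by (2.9), since then $\omega(s)\ge s\ge\vartheta\tau_0$.

Apply Lemma 2.7 with $\kappa=k+1$. It gives a polynomial satisfying (2.10) with the constant $C_1(1/\vartheta+\vartheta K)$, where $C_1\ge1$ does not depend on $p$, $\varepsilon$, or $\vartheta$. By the minimality of $K$,

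$$
K\le C_1(1/\vartheta+\vartheta K).
$$

The choice $\vartheta=1/(2C_1)$ gives $K\le4C_1^2$.

Now let $\varepsilon\to0$ along a sequence for which the polynomials $T$ converge. For the limit, again denoted by $T$,

$$
\|w(q)\|=\|x(p+q)-T(q)\|\le4C_1^2\|q\|^{k+1}\omega(\|q\|). \tag{2.14}
$$

Lemma 2.4 completes the proof of (a).

*Step 4: the value function.* Let $s=\|q\|$. By (2.14) and feasibility, $F(p+q,T(q))=o(s^{k+1})$. Hence the Taylor polynomial of degree $k+1$ of this mapping vanishes, and $F(p+q,T(q))=O(s^{k+2})$ uniformly in $p$. Using stationarity at $z(p+q)$, we obtain

$$
\begin{aligned}
v(p+q)&=L(p+q,T(q),\lambda(p+q))+O(\|w\|^2)\\
&=L(p+q,T(q),\Lambda(q))+\langle\eta,F(p+q,T(q))\rangle+O(\|w\|^2)\\
&=L(p+q,T(q),\Lambda(q))+O(s^{2k+2}\omega(s)).
\end{aligned}
$$

Under the hypothesis of (b), the first term in the last line is of class $C^{2k+2,\omega}$ in $q$, with uniform bounds. Replacing it by its Taylor polynomial and applying Lemma 2.4 proves (b). □

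### 2.4. Sharpness of the results

The first example shows that the orders $k+1$ and $2k+2$ cannot be raised by any positive amount, even for polynomial data. It also shows that boundedness of the multipliers cannot be dropped.

*Example 2.1.* Let $d=n=2$, $l=1$, and take integers $k\ge-1$ and $N\ge1$. Set

$$
f=\|x\|^2/2,\qquad F=p_1x_1+p_2^Nx_2-p_2p_1^{k+2},\qquad\varrho=(p_1^2+p_2^{2N})^{1/2}.
$$

SOSC holds with every multiplier, and the rank of $F_x$ drops at $\bar p=0$. The system (1.2) is solved by

$$
\lambda(p)=-p_2p_1^{k+2}/\varrho^2,\qquad x(p)=-\lambda(p)\,(p_1,p_2^N),
$$

both extended by zero at $p=0$. For $p_2\ne0$,

$$
\frac{\partial^{k+1}x_1}{\partial p_1^{k+1}}=p_2\,g_1(p_1/p_2^N),\qquad\frac{\partial^{2k+2}v}{\partial p_1^{2k+2}}=p_2^2\,g_2(p_1/p_2^N), \tag{2.15}
$$

where $g_1$ and $g_2$ are nonconstant rational functions.

Let $k\ge0$. The identity $\lambda(t^Np_1,tp_2)=t^{Nk+1}\lambda(p)$ shows that the derivatives of $\lambda$ of order $i$ are $O(\varrho^{k-i+1/N})$ near zero. Since $\varrho$ is locally Lipschitz, these bounds for $i\le k+1$ give $\lambda\in C^{k,1/N}$. By (2.15), $x\notin C^{k+1,\alpha}$ for $\alpha>1/N$, and $v\notin C^{2k+2,\alpha}$ for $\alpha>2/N$.

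Now let $k=-1$. If $N=1$, then $\lambda(\cdot)$ is bounded, and $x(\cdot)$ is Lipschitz but not differentiable at zero. If $N\ge2$, then $\lambda(\cdot)$ is unbounded, and $x(\cdot)$ is continuous but not Lipschitz.

The parameter cannot be restricted to an arbitrary set.

*Example 2.2.* Let $f=x^2/2$ and $F=p_1x-p_2$. On the set $|p_2|\le|p_1|^3$, both $x=p_2/p_1$ and $\lambda=-p_2/p_1^2$ extend continuously to $p=0$, and SOSC holds. Yet $\partial x/\partial p_2=1/p_1$ is unbounded.

In local Newtonian analysis, SOSC can often be weakened to noncriticality of the multiplier [14], which is equivalent to nonsingularity of (1.4). Here this is impossible.

*Example 2.3.* Let $d=l=1$ and $n=2$. Define $\chi(p)=e^{-1/p^2}$ and $\psi(p)=p\sin(p^{-3})$, with $\chi(0)=\psi(0)=0$. The data

$$
f=x_1x_2,\qquad F=px_1+\chi(p)x_2+2p\chi(p)\psi(p)
$$

are of class $C^\infty$, and $x=-(\chi\psi,\,p\psi)$, $\lambda=\psi$ is a branch at zero with a continuous multiplier. The determinant of (1.4) equals $2p\chi(p)$ for $p\ne0$ and $-1$ for $p=0$. Thus the multiplier is noncritical for every $p$. Yet $x_2=-p^2\sin(p^{-3})$ is not Lipschitz near zero.

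Finally, the Lipschitz constant must depend on the number of constraints.

*Example 2.4.* Let $d=1$, and minimize $(\|x\|^2+\|y\|^2)/2$ over $x,y\in\mathbf R^l$ subject to

$$
2^{-j}x_j+py_j=2^{-j}p,\qquad j=1,\dots,l.
$$

Here $\lambda_j=-2^{-j}p/(4^{-j}+p^2)$. For $p\neq0$, we have $|\lambda_j|\le\min\{2^j|p|,\,1/(2^j|p|)\}$, and hence $\|\lambda(p)\|^2\le8/3$ for all $p$. The Hessian $L_{xx}$ is the identity, and the derivatives of the data are bounded on bounded sets independently of $l$. However, $x_j'(0)=1$ for all $j$, so the Lipschitz constant is at least $\sqrt l$.

### 2.5. Computing the derivative

We now return to the matrix (1.4). For $p$ near $\bar p$, denote by $H$, $M$, $A$, $B$ the values of $L_{xx}$, $L_{xp}$, $F_x$, $F_p$ at $(z(p),\lambda(p))$.

**Proposition 2.9.** *Let $f,F\in C^2$, and let $(x(\cdot),\lambda(\cdot))$ be a branch at $\bar p$ satisfying SOSC, with $\lambda(\cdot)$ continuous.*

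*Then for every $p$ near $\bar p$, the system*

$$
\begin{pmatrix}H&A^{\mathrm T}\\A&\Pi_0\end{pmatrix}\begin{pmatrix}X\\Y\end{pmatrix}=-\begin{pmatrix}M\\B\end{pmatrix} \tag{2.16}
$$

*has a unique solution, and $X=x'(p)$. In particular, $X$ is continuous in $p$.*

*Proof.* Choose a modulus such that $f,F\in C^{2,\omega}$ and $\lambda\in C^{0,\omega}$. By Theorem 2.8, $x\in C^{1,\omega}$. Set $X=x'(p)$. Feasibility gives $AX+B=0$. With $\eta(q)=\lambda(p+q)-\lambda(p)$, stationarity reads

$$
L_x(z(p+q),\lambda(p))+F_x(z(p+q))^{\mathrm T}\eta(q)=0.
$$

Therefore,

$$
\|(HX+M)q+A^{\mathrm T}\eta(q)\|\le C\|q\|\,\omega(\|q\|). \tag{2.17}
$$

Applying $P_0$ and letting $q\to0$, we get $P_0(HX+M)=0$. Hence $HX+M=-A^{\mathrm T}Y$ for some $Y$ with $\Pi_0Y=0$, and $(X,Y)$ solves (2.16). By (2.2), SOSC holds at $(z(p),\lambda(p))$. The matrix is therefore nonsingular [13, proof of Theorem 2.4]. □

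In computations, only an approximate solution $(\tilde x,\tilde\lambda)$ is available, and the rank has to be estimated. We use the rank test of [13].

**Algorithm 2.1.**

*Preliminary step.* Choose $\theta\in(0,1)$.

*Initialization step.* Compute the values $\tilde H$, $\tilde M$, $\tilde A$, $\tilde B$ of $L_{xx}$, $L_{xp}$, $F_x$, $F_p$ at $(p,\tilde x,\tilde\lambda)$. Set $\tau=\|\Phi(p,\tilde x,\tilde\lambda)\|^\theta$, and let $\tilde\Pi$ be the projector $\Pi_\tau$ associated with $\tilde A$.

*Main step.* Solve

$$
\tilde H\tilde X+\tilde A^{\mathrm T}\tilde Y=-\tilde M,\qquad\tilde A\tilde X+\tilde\Pi\tilde Y=-\tilde B, \tag{2.18}
$$

and return $\tilde X$.

For fixed $p$ and any $\theta\in(0,1)$, the test eventually identifies the rank, and $\tilde\Pi\to\Pi_0$ as $(\tilde x,\tilde\lambda)\to(x(p),\lambda(p))$ [13, Propositions 2.2 and 2.3]. Hence $\tilde X\to x'(p)$. However, the region of correct identification can shrink to a point as $p$ approaches a change of rank. The choice of $\theta$ then matters.

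*Example 2.5.* Let $\theta\in(1/2,1)$, $f=\|x\|^2/2$, and $F=(p_1x_1,\;p_2x_2+p_3x_1)$. The branch $x\equiv0$, $\lambda\equiv0$ satisfies SOSC. For small $t,\varepsilon>0$, take

$$
p=\bigl(t,\,2(t^2\varepsilon)^\theta,\,0\bigr),\qquad\tilde x=(-t\varepsilon,0),\qquad\tilde\lambda=(\varepsilon,0).
$$

Then $\|\Phi\|=t^2\varepsilon$, and the singular values of $\tilde A$ are $t$ and $2\tau$. Both exceed $\tau$ for small $t$, so the rank is identified correctly and $\tilde\Pi=0$. The computed value of $\partial x_2/\partial p_3$ is

$$
-\tilde x_1/p_2=t^{1-2\theta}\varepsilon^{1-\theta}/2.
$$

It tends to infinity as $t\to0$, however small $\varepsilon$ is, whereas the true derivative is zero.

For $\theta\le1/2$, this cannot happen, whether or not the rank is identified correctly.

**Theorem 2.10.** *Let $f,F\in C^{2,\omega}$, and let $(x(\cdot),\lambda(\cdot))$ be a branch at $\bar p$ satisfying SOSC, with $\lambda\in C^{0,\omega}$. Let $\theta\in(0,1/2]$.*

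*Then there exist $\bar\delta,C>0$ such that, for every $p$ near $\bar p$ and every $(\tilde x,\tilde\lambda)$ with*

$$
\delta=\|\tilde x-x(p)\|+\|\tilde\lambda-\lambda(p)\|\le\bar\delta,
$$

*the system (2.18) has a unique solution, and*

$$
\|\tilde X-x'(p)\|\le C\,\omega(\delta^\theta).
$$

*Proof.* In this proof, $P=P_\tau$ and $\tau_+$ refer to $\tilde A$. For small $\bar\delta$, we have $\|\Phi(p,\tilde x,\tilde\lambda)\|\le C\delta\le1$. Since $\theta\le1/2$, Lemma 2.3 gives

$$
\tau\le C\delta^\theta,\qquad\|\tilde x-x(p)\|\le C\sqrt\delta\,\tau. \tag{2.19}
$$

Suppose that $\tilde H\xi+\tilde A^{\mathrm T}\zeta=a$ and $\tilde A\xi+\tilde\Pi\zeta=b$. By (2.1),

$$
(E-P)\xi=\tilde A_\tau^\dagger b,\qquad\|\tilde\Pi\zeta\|\le\|b\|+\tau\|\xi\|,\qquad\|P\tilde H\xi\|\le\|Pa\|+\tau\|\tilde\Pi\zeta\|.
$$

Substitute these relations into (2.3). For small $\bar\delta$, the term $C\tau^2\|\xi\|$ can be absorbed, and

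$$
\|\xi\|\le C\bigl(\|Pa\|+\tau\|b\|+\|b\|/\tau_+\bigr). \tag{2.20}
$$

If $a=0$ and $b=0$, then $\xi=0$, $\tilde\Pi\zeta=0$, and $\zeta\in\ker\tilde A^{\mathrm T}\subset\operatorname{im}\tilde\Pi$. Thus $\zeta=0$, which proves unique solvability.

The case $\delta=0$ is Proposition 2.9, so let $\delta>0$. Set $X=x'(p)$, take a unit vector $e$, and apply (2.20) to $\xi=(\tilde X-X)e$ and $\zeta=\tilde Ye$. Then

$$
a=-(\tilde HX+\tilde M)e,\qquad b=-(\tilde AX+\tilde B)e.
$$

Since $AX+B=0$, (2.19) gives $\|b\|\le C\sqrt\delta\,\tau$. The last two terms in (2.20) are therefore $O(\sqrt\delta)$.

Set $s=\delta^\theta$. We have $\|PA^{\mathrm T}\|\le\tau+\|\tilde A-A\|\le Cs$ and $\|\eta(se)\|\le C\omega(s)$. Hence (2.17) with $q=se$ gives

$$
\|P(HX+M)e\|\le C\omega(s).
$$

Replacing $(H,M)$ by $(\tilde H,\tilde M)$ adds $O(\omega(\delta))$, so $\|Pa\|\le C\omega(s)$. Since $\sqrt\delta\le s\le\omega(s)$, the assertion follows from (2.20). □

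## 3. Mixed constraints

Add to (1.1) the constraints $G(p,x)\le0$, where $G$ is a $C^2$ mapping into $\mathbf R^m$, and add $\langle\mu,G\rangle$ to $L$. The Karush–Kuhn–Tucker system is

$$
L_x=0,\qquad F=0,\qquad\mu\ge0,\qquad G\le0,\qquad\langle\mu,G\rangle=0. \tag{3.1}
$$

Branches of (3.1) and their limit multipliers are defined as in Definition 2.1. Let $\bar I=\{i\mid G_i(\bar z)=0\}$.

**Theorem 3.1.** *Let $(x(\cdot),\lambda(\cdot),\mu(\cdot))$ be a branch of (3.1) at $\bar p$. Assume that for every limit multiplier $(\bar\lambda,\bar\mu)$, we have $\bar\mu_i>0$ for all $i\in\bar I$, and $L_{xx}(\bar z,\bar\lambda,\bar\mu)$ is positive definite on $\ker F_x(\bar z)\cap\ker(G_{\bar I})_x(\bar z)$.*

*Then Theorems 2.5 and 2.8 hold with $(F,G)$ in place of $F$ and $(\lambda,\mu)$ in place of $\lambda$.*

*Proof.* If $i\in\bar I$, then $\mu_i(p)>0$ near $\bar p$, since otherwise some limit multiplier would have $\bar\mu_i=0$. Hence $G_i(z(p))=0$. If $i\notin\bar I$, then $G_i(z(p))<0$ near $\bar p$, and hence $\mu_i(p)=0$. Thus $(x,\lambda,\mu_{\bar I})$ is a branch satisfying SOSC for the problem with the constraints $F=0$, $G_{\bar I}=0$. □

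Strict complementarity cannot be omitted, even when the multipliers are continuous. The next example is a variant of Robinson's [19].

*Example 3.1.* Minimize $\|x\|^2/2+p_2^2x_2$ over $x\in\mathbf R^2$ subject to $-x_2\le0$ and $p_1-p_2x_1-x_2\le0$. Define

$$
\mu_2=\begin{cases}0&\text{if }p_1\le0,\\ p_1/p_2^2&\text{if }0<p_1<p_2^4,\\ (p_1+p_2^2)/(1+p_2^2)&\text{otherwise,}\end{cases}
$$

and set $\mu_1=\max\{0,p_2^2-\mu_2\}$ and $x=(p_2\mu_2,\,\max\{0,\mu_2-p_2^2\})$. These functions are continuous and solve (3.1), and $L_{xx}=E$. But $x_1=p_1/p_2$ for $0<p_1<p_2^4$, so $x(\cdot)$ is not Lipschitz near zero.

## 4. Applications to MPCC and to least squares

Consider the problem

$$
\text{minimize }f(p,x)\quad\text{subject to }G^1(p,x)\ge0,\ \ G^2(p,x)\ge0,\ \ \langle G^1(p,x),G^2(p,x)\rangle=0 \tag{4.1}
$$

with $C^2$ data, and let $\mathcal L=f-\langle\nu^1,G^1\rangle-\langle\nu^2,G^2\rangle$. A feasible point is *weakly stationary* with the multiplier $\nu=(\nu^1,\nu^2)$ if $\mathcal L_x=0$ and $\nu_i^1G_i^1=\nu_i^2G_i^2=0$ for all $i$. Let $I_j=\{i\mid G_i^j(\bar z)=0\}$, $j=1,2$, and set $F=-(G^1_{I_1},G^2_{I_2})$. The special MPCC-LICQ says that $F_x(\bar z)$ has full row rank. We do not assume it.

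**Corollary 4.1.** *For all $p$ near $\bar p$, let $x(p)$ be weakly stationary in (4.1) with the multiplier $\nu(p)$, where $x(\cdot)$ is continuous and $\nu(\cdot)$ is bounded. Assume that for every limit multiplier $\bar\nu$, we have $\bar\nu_i^1\bar\nu_i^2\ne0$ for all $i\in I_1\cap I_2$, and $\mathcal L_{xx}(\bar z,\bar\nu)$ is positive definite on $\ker F_x(\bar z)$.*

*Then Theorems 2.5 and 2.8 hold with $\nu$ in place of $\lambda$.*

*Proof.* Let $p$ be near $\bar p$. If $i\in I_1\cap I_2$, then both $\nu^1_i(p)$ and $\nu^2_i(p)$ are nonzero, so $G_i^1(z(p))=G_i^2(z(p))=0$. If $i\notin I_2$, then $G_i^2(z(p))>0$, so $G_i^1(z(p))=0$ and $\nu_i^2(p)=0$. The case $i\notin I_1$ is symmetric. Hence $(x,\nu^1_{I_1},\nu^2_{I_2})$ is a branch of (1.2) satisfying SOSC. □

The second application concerns matrix families. The pseudoinverse of a continuous family is continuous only where the rank is locally constant [20], and constant rank is the standing assumption in the differentiation theory of Golub and Pereyra [9]. For least-squares residuals and minimum-norm solutions, it can be replaced by a boundedness assumption.

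**Corollary 4.2.** *Let $A(p)\in\mathbf R^{l\times n}$, $y(p)\in\mathbf R^n$, and $b(p)\in\mathbf R^l$ be of class $C^\infty$ on an open set. Let $\lambda(\cdot)$ be locally bounded on this set.*

(a) *If $\lambda(p)$ minimizes $\|y(p)-A(p)^{\mathrm T}\lambda\|$ for every $p$, then the residual $x=y-A^{\mathrm T}\lambda$ is locally Lipschitz, and $\|x\|^2$ is locally of class $C^{1,1}$. If also $\lambda\in C^k$, then $x\in C^{k+1}$ and $\|x\|^2\in C^{2k+2}$.*

(b) *If $AA^{\mathrm T}\lambda=b$ for every $p$, then $A^\dagger b$ is locally Lipschitz. If also $\lambda\in C^k$, then $A^\dagger b\in C^{k+1}$.*

*Proof.* In (a), $(x,\lambda)$ solves the Lagrange system for minimizing $\|x-y\|^2/2$ subject to $Ax=0$, and $\|x\|^2=\|y\|^2-2v$. In (b), $(A^\dagger b,-\lambda)$ solves the Lagrange system for minimizing $\|x\|^2/2$ subject to $Ax=b$.

In both cases, SOSC holds with every multiplier, and the primal solution is unique. The primal-dual pairs are locally bounded, and their limits solve the limiting Lagrange system. Hence the primal solution is continuous, and Theorems 2.5 and 2.8 apply. □

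## 5. Comparisons with other results

We begin with results that give regularity on a whole neighborhood. Fiacco's theorem [5] gives continuous differentiability under LICQ, SOSC, and strict complementarity. Robinson [18] obtains Lipschitz continuity under LICQ and the strong SOSC. Ralph and Dempe [17] allow nonunique multipliers under the Mangasarian–Fromovitz and constant rank CQs. Accounts of this theory can be found in [2] and in the recent surveys [15, 16]. For equality constraints, all these assumptions force the rank of $F_x$ to be locally constant, so none of them covers Example 2.1. Their advantage is that they also deliver the existence of a branch, which we assume.

Characterizations of stability under canonical perturbations, such as those of Benko and Rockafellar [1], answer a different question. If $F(p,x)=F^0(x)-p$ and the solution is Lipschitz on a neighborhood of $\bar p$, then $F^0$ has a Lipschitz right inverse, and LICQ follows. For general parameterizations, Gfrerer and Mordukhovich [7] study Robinson stability, which is an error bound for the constraints that is uniform in $p$. Our hypotheses do not imply it: in Example 2.1, the distance to the feasible set equals $|F|/\varrho$ for $p\ne0$.

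The closest earlier results without CQs are pointwise. The estimate of Hager and Gowda [11] gives $\|x(p)-x(\bar p)\|=O(\|p-\bar p\|)$ for primal-dual solutions near a pair satisfying SOSC. Izmailov [12] studies the existence and the asymptotic behavior of perturbed solutions with nonunique multipliers. Gfrerer and Klatte [6] obtain upper Lipschitz and Hölder estimates under weak regularity assumptions. When the multiplier is continuous, differentiability at each individual point follows easily from [11], and we do not regard it as new. The new content of section 2 is uniformity with respect to the base point. Example 2.3 shows the difference: its solution is differentiable everywhere, with noncritical multipliers, and yet it is not Lipschitz. To the best of our knowledge, the Lipschitz continuity and the gain of a derivative across changes of rank have not been established before.

The matrix (1.4) and the test in Algorithm 2.1 are due to Izmailov and Solodov [13]. They point out that the size of the identification region, and its dependence on the identification function, need investigation. For the task of computing sensitivities along a branch, Theorem 2.10 and Example 2.5 show that correct identification is neither necessary nor sufficient. Among the exponents $\theta\in(0,1)$, exactly those in $(0,1/2]$ guarantee uniform convergence.

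Several ideas in the proofs come from other fields. Estimate (2.8) resembles Glaeser's inequality for nonnegative functions [8] and Bronshtein's theorem on the roots of hyperbolic polynomials [3]. In those results too, solvability for all nearby parameters improves a Hölder estimate to a Lipschitz one. Measuring smoothness by polynomial approximation on all scales follows Campanato [4]. The doubling of the order in Theorem 2.8(b) is a form of the "$2n+1$ rule" of variational perturbation theory [10], obtained here without nonsingularity of the Lagrange system.

Two matters are left unresolved. We have not determined how fast the optimal Lipschitz constant grows with $l$: Example 2.4 gives the lower bound $\sqrt l$, and our upper bound is much larger. Nor have we given conditions on the data that ensure the existence of a branch through a change of rank.

## References

[1] M. Benko and R. T. Rockafellar, *Variational sufficiency and solution stability in optimization*, preprint, arXiv:2602.18796, 2026.

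[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] M. D. Bronshtein, *Smoothness of roots of polynomials depending on parameters*, Siberian Math. J., 20 (1979), pp. 347–352.

[4] S. Campanato, *Proprietà di una famiglia di spazi funzionali*, Ann. Scuola Norm. Sup. Pisa (3), 18 (1964), pp. 137–160.

[5] A. V. Fiacco, *Sensitivity analysis for nonlinear programming using penalty methods*, Math. Program., 10 (1976), pp. 287–311.

[6] H. Gfrerer and D. Klatte, *Lipschitz and Hölder stability of optimization problems and generalized equations*, Math. Program., 158 (2016), pp. 35–75.

[7] H. Gfrerer and B. S. Mordukhovich, *Robinson stability of parametric constraint systems via variational analysis*, SIAM J. Optim., 27 (2017), pp. 438–465.

[8] G. Glaeser, *Racine carrée d'une fonction différentiable*, Ann. Inst. Fourier, 13 (1963), pp. 203–210.

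[9] G. H. Golub and V. Pereyra, *The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate*, SIAM J. Numer. Anal., 10 (1973), pp. 413–432.

[10] X. Gonze, *Perturbation expansion of variational principles at arbitrary order*, Phys. Rev. A, 52 (1995), pp. 1086–1095.

[11] W. W. Hager and M. S. Gowda, *Stability in the presence of degeneracy and error estimation*, Math. Program., 85 (1999), pp. 181–192.

[12] A. F. Izmailov, *Solution sensitivity for Karush–Kuhn–Tucker systems with non-unique Lagrange multipliers*, Optimization, 59 (2010), pp. 747–775.

[13] A. F. Izmailov and M. V. Solodov, *Newton-type methods for optimization problems without constraint qualifications*, SIAM J. Optim., 15 (2004), pp. 210–228.

[14] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, Cham, 2014.

[15] P. Mestres, A. Allibhoy, and J. Cortés, *Regularity properties of optimization-based controllers*, arXiv:2311.13167, 2023.

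[16] F. Pacaud, *Sensitivity analysis for parametric nonlinear programming: A tutorial*, arXiv:2504.15851, 2025.

[17] D. Ralph and S. Dempe, *Directional derivatives of the solution of a parametric nonlinear program*, Math. Program., 70 (1995), pp. 159–172.

[18] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[19] S. M. Robinson, *Generalized equations and their solutions, Part II: Applications to nonlinear programming*, Math. Program. Stud., 19 (1982), pp. 200–221.

[20] G. W. Stewart, *On the continuity of the generalized inverse*, SIAM J. Appl. Math., 17 (1969), pp. 33–45.
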